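# Limits on self organization by high order synaptic interactions in large networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spike timing dependent plasticity (STDP) couples the synapses of different neurons through structural motifs. Ravid Tannenbaum and Burak found that this coupling can organize simulated networks of about twenty neurons into wide synfire chains or self connected assemblies, without structured input. Here we prove lower bounds on the time this takes in large networks. We keep motifs of all orders, start from independent, uniformly distributed weights, and increase the number of neurons $N$. The number of groups (at least four) and the rates of net growth and competition per neuron stay fixed.

For every bounded antisymmetric STDP function, under explicit conditions on growth and competition, and for all positive rates of self depression except at most two, macroscopic structure *never* appears in the averaged dynamics, with probability exponentially close to one. This remains true under any instructive signal below a threshold that does not depend on $N$. If the synapses also receive independent noise of fixed relative strength, and growth and competition are strong enough for that noise level, there are no exceptions. For every bounded STDP function and every rate of self depression, macroscopic structure first appears after a time $\exp(\Theta(N^2))$.

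## Author Summary

A circuit that wires itself into a chain, using only its own spontaneous activity, is an attractive model of development. Simulations show that a small circuit can do so, and we ask what happens when its groups are made wider. The forces that hold a chain together keep their strength, but in a random network these forces become weak. One might expect that the chain then simply takes longer to form. Under the conditions stated above, we prove instead that the network locks into a random wiring pattern permanently or, with noisy synapses, stays unstructured for a time exponential in the number of synapses.

## Introduction

Wide synfire chains are a standard model for the generation of neural sequences [2], and it is natural to ask whether plasticity can build them unaided. STDP with heterosynaptic competition produces thin chains, but the wide chains of Fiete et al. required correlated input [3].

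Ravid Tannenbaum and Burak [1] proposed a way to remove this requirement. Using the expansion of spike correlations in paths [4], they wrote the synaptic drift in a linear Poisson network as a sum over motifs. They then identified a third order motif that favors wide chains and a second order motif that favors assemblies. In their simulations, twenty neurons reliably formed a chain with five neurons per layer, over a range of self depression rates and synaptic latencies. They left open how this range depends on the size of the network and of its groups. The question matters because the layers in their motivating example, the songbird nucleus HVC, contain about a hundred neurons.

Motifs beyond first order are weak in a large random network. Pairwise and low order theories of STDP neglect most of them [5–7], and mean field limits have been studied for related models [8–10]. However, a mean field limit on bounded time intervals cannot settle the question. A force of relative size $N^{-1/2}$ might rewire the network in a time of order $N^{1/2}$, and a few rewired synapses might recruit others.

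Our first goal is to rule this out for all time in the averaged dynamics of [1]. We do so for antisymmetric STDP, with growth and competition scaled per neuron and sufficiently strong, and for all but two positive values of the self depression rate. Our second goal is to treat the remaining values, and also the symmetric STDP functions used to form assemblies. With independent synaptic noise and strong enough growth and competition, we determine the waiting time up to a constant in the exponent. To our knowledge these are the first bounds of either kind for the full motif dynamics.

## Results

### The plasticity dynamics in a network of arbitrary size

We use the model of [1]. Let $\rho=W_{\max}\in(0,1)$ be the threshold for heterosynaptic competition, and let $w_{\max}=\rho/M$ bound a single excitatory weight. The intended chain has $L=N/M\ge4$ layers of width $M$. Define

$$x_{ij}=NW^{\rm ex}_{ij}\in[0,\ell],\qquad \ell=L\rho,\qquad x_{ii}=0 .$$

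Let $r_i=N^{-1}\sum_jx_{ij}$ and $r'_j=N^{-1}\sum_ix_{ij}$ be the total input and output weights. With balancing inhibition, the effective connectivity is $W_{ij}=(x_{ij}-r_i)/N$. Its rows sum to zero, so all neurons fire at the external rate $b$.

The STDP function $F$ is bounded and integrable, with integral $f_0$. The synaptic current is nonnegative with unit integral, and its latency is arbitrary. Each motif coefficient $f_{\alpha,\beta}$ with $\alpha+\beta\ge1$ is the integral of $F$ against a probability density, so $|f_{\alpha,\beta}|\le\sup|F|$.

Let $\mu$, $\psi$ and $\gamma$ be the coefficients of self depression, competition and growth in [1], and set

$$k=bf_{1,0},\quad \lambda=bf_{0,1},\quad \kappa=k-\mu,\quad \Psi=N\psi,\quad \Gamma=N(\gamma+f_0b^2).$$

After absorbing the learning rate into time, the drift of $x_{ij}$ is

$$G_{ij}=\kappa x_{ij}+\lambda x_{ji}-kr_i-\lambda r_j+\Gamma-\Psi(r_i-\rho)_+-\Psi(r'_j-\rho)_++H_{ij},\tag{1}$$

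where $H$ collects all the high order motifs:

$$H=Nb\sum_{\alpha+\beta\ge2}f_{\alpha,\beta}\,W^\alpha (W^T)^\beta .\tag{2}$$

We study

$$dx_{ij}=\big(G_{ij}+e_{ij}(t)\big)\,dt+\sqrt{2\theta}\,dB_{ij},\tag{3}$$

with reflection at $0$ and $\ell$. Here $e$ is an optional instructive signal, and the $B_{ij}$ are independent Brownian motions. The averaged dynamics of [1] are the case $e=0$, $\theta=0$. Initially the $x_{ij}$ are independent and uniform on $[0,a]$, with $0<a\le3\rho/2$. This covers both choices made in [1].

**Enlarging the network.** We let $N$ grow with $F$, the synaptic current, and $b,\rho,L,a,\mu,\Gamma,\Psi,\theta$ fixed. Thus the rates at which a neuron's *total* weight grows and is corrected do not depend on $N$. If $f_0\neq0$, fixing $\Gamma$ means that $\gamma$ offsets the firing rate term.

This scaling preserves the forces that maintain a chain. In a perfect cyclic chain, $N(W^\alpha(W^T)^\beta)_{ij}$ equals $(L-1)\rho^{\alpha+\beta}$ if $i$ lies $\alpha-\beta$ layers after $j$, modulo $L$, and equals $-\rho^{\alpha+\beta}$ otherwise. The drift at a chain is therefore the same at every size.

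**Measuring structure.** We use the spectral norm $\|W\|$, which equals $\rho$ for a perfect chain or a perfect set of assemblies. If $\|W\|\le\varepsilon$, then the average input that any group of $M$ neurons receives from any other such group differs from its proportional share by at most $\varepsilon$. For $0<\varepsilon\le\rho/4$, let

$$\tau_\varepsilon=\inf\{t:\|W(t)\|\ge\varepsilon\}.$$

This is the first time at which even a faint macroscopic structure is present.

### Large networks freeze into random connectivity

For antisymmetric $F$ we have $f_0=0$ and $\lambda=-k$. We assume that growth is strong enough to engage the competition, and that competition is strong enough to contain it:

$$\Gamma>\rho\min\{\mu,\,2(\mu-k)_+\},\qquad \Psi\ge2|k|,\qquad \Psi\rho>2(\Gamma+\kappa_+\ell).\tag{4}$$

**Theorem 1.** *Let $F$ be antisymmetric and $\theta=0$. Suppose that $\mu>0$, that $\mu\notin\{k,2k\}$, and that (4) holds. For every $\varepsilon\in(0,\rho/4]$ there are $c,e_0,T>0$ such that, for all large $N$, the following holds with probability at least $1-e^{-cN}$ over the initial weights.*

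*For every measurable signal with $|e_{ij}(t)|\le e_0$,*

$$\tau_\varepsilon=\infty .$$

*Moreover, for all $t\ge T$, the matrix $x(t)$ is within root mean square distance $\varepsilon$ of a fixed matrix $x^\circ$. The reciprocal pairs $(x^\circ_{ij},x^\circ_{ji})$ are independent and identically distributed, as follows, where $r_*$ is the mean entry.*

| Self depression | Values of a pair | Connectivity |
|---|---|---|
| $\mu>2k$ | $(r_*,r_*)$ | uniform |
| $k<\mu<2k$ | $(2r_*,0)$ or $(0,2r_*)$ | random tournament |
| $\mu<k$ | $(\ell,0)$, $(0,\ell)$ or $(0,0)$ | random oriented graph |

The high order coefficients need not be small. They affect how large $N$ must be, but not the outcome. The theorem also gives a lower bound on instruction: a signal that builds a chain must exceed a fixed amplitude, however it is designed and however long it acts.

A change $\delta\mu$ in the self depression rate acts as a signal of amplitude at most $\ell|\delta\mu|$. By compactness, $\tau_\varepsilon=\infty$ therefore holds simultaneously for all $\mu$ in any compact set on which the hypotheses hold. Within a compact interval of positive rates satisfying (4), the range that permits chain formation shrinks to at most two points.

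**The published parameters.** Figs 7C and 8 of [1] use $N=20$, $L=4$, $\rho=0.9$ and $\mu=300b=4500\,{\rm s}^{-1}$. Their growth and competition coefficients give $\Gamma=4500\,{\rm s}^{-1}$ and $\Psi=10^6\,{\rm s}^{-1}$. Linearizing the slowly varying factors in their kernels gives, at latency $D$,

$$f_{1,0}\approx703\,(1+D/3.75\,{\rm ms})\,e^{-D/3\,{\rm ms}} .$$

Condition (4) holds at every latency, and the two exceptional latencies are approximately 5.1 ms and 8.1 ms. At the latency of 6 ms used in Fig 8A–C, we have $k<\mu<2k$. The enlarged network therefore ends in a random tournament.

### With synaptic noise, the waiting time is exponential in the number of synapses

Theorem 1 leaves open whether exact tuning could help, or whether noise could release the frozen synapses. The next result addresses both possibilities and also applies to assemblies.

**Theorem 2.** *Let $F$ be any bounded integrable STDP function, and let $\mu\ge0$, $\theta>0$ and $e=0$. There is a $\Gamma_0$, depending on $\theta$ and the other fixed parameters, with the following property. If $\Gamma,\Psi\ge\Gamma_0$, then for every $\varepsilon\in(0,\rho/4]$ there are $c,C>0$ such that, for all large $N$,*

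$$\mathbb P\left(e^{cN^2}\le\tau_\varepsilon\le e^{CN^2}\right)\ge1-e^{-cN}.$$

The upper bound comes from chance fluctuations alone. The motif interactions can therefore improve on chance by at most a constant factor in the exponent.

## Discussion

In the regimes covered here, high order motifs cannot initiate macroscopic structure in a large random network. Their effect is quadratic in the amount of structure already present, whereas the first order dynamics either restore synapses at a linear rate or hold them against a bound. The two exceptions in Theorem 1 are the rates at which this restoring force vanishes. At $\mu=2k$ the difference between reciprocal synapses is neutral, and at $\mu=k$ the strength of the surviving synapse is neutral.

**Relation to previous works.** Babadi and Abbott [5] argued that the phase plane of one reciprocal pair accounts for the structures that STDP produces. Theorem 1 proves a statement of this kind, for all time, in a model designed to go beyond the pairwise description. Ocker and Doiron [7] found a threshold for the reinforcement of trained assemblies in a reduced theory, and the amplitude $e_0$ plays a similar role.

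The closest rigorous results that we know concern other dynamics. Harchaoui et al. [10] derive limits of reflected gradient diffusions on symmetric matrices over bounded time intervals. Metastability of random graphs is known for the reversible Glauber dynamics of exponential random graph models [11, 12]. The drift (1) is in general not a gradient, and in Theorem 1 there is no noise to repair local defects.

Several of our tools are borrowed. Lemma 2 is the usual coupling argument for propagation of chaos [15]. The passage from global estimates to single vertices and then to single edges has a counterpart in [12]. The proof of inequality (14) follows Chen, Ren and Wang [13], and its use to control a Rényi divergence follows Vempala and Wibisono [14].

**What remains open.** The theorems are asymptotic. They do not contradict the simulations in [1], and they do not locate the size at which chain formation stops. The constants $\Gamma$ and $\Psi$ may be arbitrarily large, but they are fixed, so we do not treat the limit in which $\psi$ stays constant and competition becomes infinitely fast. The noiseless dynamics at $\mu\in\{0,k,2k\}$ remain open. The noise in Theorem 2 models intrinsic synaptic fluctuations and is not derived from the spike trains. Finally, we do not treat sparse anatomical connectivity or structures confined to a vanishing fraction of the neurons.

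## Methods

### Conventions

Constants $C,c>0$ never depend on $N$. In probability bounds they may depend on the chosen accuracies. Differential inequalities hold for almost every time.

We set $H_{ii}=0$, and multiply $H$ by a Lipschitz function of $\|W\|$ with values in $[0,1]$, equal to $1$ up to $\varepsilon$ and to $0$ beyond $2\varepsilon$. This changes nothing before $\tau_\varepsilon$. It makes the drift bounded and Lipschitz, so (3) has a unique solution for all time.

For a matrix $z$, we write $|z|_2$ for the root mean square of its entries, $|z|_*$ for the largest root mean square of a row or column, and $|z|_\infty$ for its largest absolute entry. The singular values of $W$ are $\sigma_1\ge\sigma_2\ge\dots$, and $\|W\|_4^4=\sum_n\sigma_n^4$.

A configuration is **$\zeta$-uniform with mean $r$** if each of

$$|r_i-r|,\quad |r_i'-r|,\quad \|W\|,\quad N|(W^2)_{ij}|,\quad N|(WW^T)_{ij}|\qquad(i\ne j)$$

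is at most $\zeta$.

### Bounds on the high order motifs

**Lemma 1.** *We always have $|H|_2\le C\|W\|_4^2$. If $x^\circ$ is $\zeta$-uniform and $x=x^\circ+z$ is another configuration, then $x$ is $(\zeta+C|z|_*)$-uniform, $\|W\|\le\zeta+|z|_2$, and*

$$|H|_2\le C(\zeta+|z|_2^2),\qquad |H|_*\le C(\zeta+|z|_2),\qquad |H|_\infty\le C(\zeta+|z|_*).\tag{5}$$

*Here $C$ depends only on $\ell$ and $b\sup|F|$.*

*Proof.* Rows and columns of $W$ have Euclidean length at most $\ell/\sqrt N$. A product of $n\ge2$ factors $W$ or $W^T$ therefore has:

- Frobenius norm at most $\|W\|_4^2\|W\|^{n-2}$;
- rows and columns of length at most $\ell\|W\|^{n-1}/\sqrt N$;
- entries of size at most $\ell^2\|W\|^{n-2}/N$.

There are $n+1$ motifs of order $n$, and $\|W\|\le1/2$ wherever $H\neq0$. Summing gives $|H|_2\le C\|W\|_4^2$ and $|H|_*\le C\|W\|$. It also gives $|H|_\infty\le C\zeta'$ for a $\zeta'$-uniform configuration, since the terms of order two are bounded by definition.

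Let $P=I-\mathbf 1\mathbf 1^T/N$. The matrix $W-W^\circ=zP/N$ has Frobenius norm at most $|z|_2$, and rows and columns of length at most $2|z|_*/\sqrt N$. This proves the claims about uniformity and $\|W\|$. Finally, $\|W^\circ\|_4^2\le\|W^\circ\|\,\|W^\circ\|_F\le\zeta\ell$, so $\|W\|_4\le\sqrt{\zeta\ell}+|z|_2$. ∎

### Reduction to independent pairs over a finite time

Define $g(r)=\Gamma-2\Psi(r-\rho)_+-(k+\lambda)r$. Consider one pair $(x,y)$, initially uniform on $[0,a]^2$ and reflected in $[0,\ell]^2$, with

$$dx=(\kappa x+\lambda y+g)\,dt+\sqrt{2\theta}\,dB,\qquad dy=(\kappa y+\lambda x+g)\,dt+\sqrt{2\theta}\,dB'.\tag{6}$$

Here $g$ stands for $g(r(t))$, where $r(t)=\mathbb E(x+y)/2$. Picard iteration gives a unique solution. Let $\bar x(t)$ be the matrix whose reciprocal pairs solve (6), with the same initial values and Brownian motions as in (3).

**Lemma 2.** *For all $T,\zeta>0$ there is an $e_0>0$ such that the following holds with probability at least $1-e^{-cN}$, for large $N$. For all $t\le T$ and all signals bounded by $e_0$, the configuration $\bar x(t)$ is $\zeta$-uniform with mean $r(t)$, and $|x(t)-\bar x(t)|_\infty\le\zeta$.*

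*Proof.* Consider any configuration whose pairs are independent, identically distributed and symmetric in law under exchange, with mean entry $r$. Let $U$ be its centered version, so that $W=(U-rI)P/N$. Apply Hoeffding's inequality to the bilinear form of $U$ on a $1/4$-net of the unit sphere with at most $9^N$ points. This gives

$$\mathbb P\left(\|W\|>K_0N^{-1/2}+h\right)\le e^{-N^2h^2/K_0}\qquad(h>0),\tag{7}$$

where $K_0$ depends only on $\ell$.

The row and column sums of $U$ are sums of independent bounded centered terms. So are $\sum_lU_{il}U_{lj}$ and $\sum_lU_{il}U_{jl}$ for $i\ne j$. By Hoeffding's inequality again, for any fixed $\zeta'>0$ the configuration is $\zeta'$-uniform with probability at least $1-e^{-cN}$.

On a time interval of length $h\le1$, a reflected coordinate moves by at most the oscillation of its driving path. This is at most $Ch+C\,{\rm osc}(B_{ij})$. The independent variables ${\rm osc}(B_{ij})^2/h$ have a finite exponential moment. Hence the displacement $\Delta$ of either $x$ or $\bar x$ satisfies, throughout the interval,

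$$|\Delta|_*\le C\sqrt h\ \text{ except with probability } e^{-cN},\qquad |\Delta|_2\le C\sqrt h\ \text{ except with probability } e^{-cN^2}.\tag{8}$$

Using a fine fixed time grid and Lemma 1, we conclude that $\bar x(t)$ is $2\zeta'$-uniform for all $t\le T$, with probability at least $1-e^{-cN}$.

In $z=x-\bar x$ the noise cancels, and reflection can only decrease $|z_{ij}|$. By (1) and (5),

$$|z(t)|_\infty\le C\int_0^t\big(|z|_\infty+\zeta'+e_0\big)\,dt'.$$

Gronwall's inequality finishes the proof, once $\zeta'$ and $e_0$ are small enough. ∎

### The fate of a reciprocal pair

In this section and the next, the hypotheses of Theorem 1 hold. Thus $\lambda=-k$, and $g(r)$ is nonincreasing.

Consider (6) with a constant value of $g$. A coordinate is *pinned* if it is at a bound and its drift points strictly outward. It is *free* if it is interior and its drift vanishes. A point is a **strict rest point** if each coordinate is pinned or free, and the matrix

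$$A=\begin{pmatrix}\kappa&-k\\-k&\kappa\end{pmatrix}$$

is negative definite on the free coordinates. Strictness is essential, because a marginal rest point could be dislodged by arbitrarily weak motifs.

**Lemma 3.** *Along a sequence of times tending to infinity, the solution of (6) converges in probability to a limit with mean entry $r_*>\rho$. The limit takes the values listed in Theorem 1, and these are strict rest points for $g_*=g(r_*)$.*

We prove this in the three ranges of $\mu$.

**Strong self depression ($\mu>2k$).** The eigenvalues $-\mu$ and $2k-\mu$ of $A$ are negative. By (4), the equation $g(r)=\mu r$ has a root $r_*\in(\rho,5\rho/4)$. Since $(g(r)-g(r_*))(r-r_*)\le0$, the mean square distance from the pair to $(r_*,r_*)$ decays exponentially. Both coordinates of this point are free.

**Preliminaries for $\mu<2k$.** Now $k>0$. By symmetry we condition on the open triangle $0<y(0)<x(0)<a$. The order $x\ge y$ is preserved. Write $s=x+y$ and $d=x-y$, so that $r=\mathbb Es/2$.

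Each coordinate has drift at most $\kappa_+\ell+g$, so $r$ cannot increase when $g\le-\kappa_+\ell$. By (4), at all times

$$r<5\rho/4,\qquad 2r+a<\ell.\tag{9}$$

Let $\xi$ solve $\dot\xi=-\mu\xi+g$ with $\xi(0)=0$, reflected at $0$. We claim that

$$y\le\xi+ae^{-\mu t},\qquad s\ge2\xi,\qquad \xi\le r.\tag{10}$$

The first bound holds because the drift of $y$ is at most $-\mu y+g$. Whenever $s<\ell$ we have $\dot s\ge-\mu s+2g$. This gives $s\ge2\xi$, and hence $\xi\le r$, for as long as $2\xi<\ell$. By (9), that condition never fails.

**Intermediate self depression ($k<\mu<2k$).** Here $\kappa<0$, and $\dot r\le-|\kappa|r+g_+$. By (4), the root $r_1$ of $g(r)=|\kappa|r$ exceeds $\rho$. Hence $r\le r_1$, and $g\ge g_0:=|\kappa|r_1>0$ at all times.

By (9) and (10), $y<11\rho/4$. Thus $x$ is interior whenever $0<d<d_0:=\min\{\rho,\,g_0/(2|\kappa|)\}$. In that range, either $\dot d=(2k-\mu)d$, or $y$ is held at zero and $\dot d=\kappa d+g\ge g_0/2$. Every pair therefore has $d\ge d_0$ from some time onward.

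The bounded quantity

$$\mathbb E\left[\tfrac\kappa2(x^2+y^2)-kxy\right]+2\int_0^{r}g(r')\,dr'$$

has derivative $\mathbb E(\dot x^2+\dot y^2)$. We can thus choose times tending to infinity along which $r$ converges to some $r_*$ and the velocity of almost every pair tends to zero.

At any limit point of such a pair, $x\ge d_0$, so the drift of $x$ is nonnegative. If $x=\ell$, this implies $g_*\ge|\kappa|\ell$. If $x<\ell$, the drift of $x$ vanishes, and the drift of $y$ is $-(2k-\mu)d<0$. In that case $y=0$ and $g_*=|\kappa|x<|\kappa|\ell$.

The value of $g_*$ therefore selects the same alternative for all pairs. The first would give $r_*\ge\ell/2$, contrary to (9). Hence the limit is $(2r_*,0)$, with $g_*=2|\kappa|r_*$. If $r_*\le\rho$, then $\Gamma=g_*\le2|\kappa|\rho$, contrary to (4). Finally, $x$ is free, $y$ is pinned, and $\kappa<0$, so the rest point is strict.

**Weak self depression ($0<\mu<k$).** Here $\kappa>0$. The main difficulty is to show that $g$ does not tend to zero, which would leave the eliminated synapses marginal. There are four steps.

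*Step 1: $s\le\ell$ always, and the corner $(\ell,0)$ is absorbing.*

First solve (6) with the pair confined, by normal reflection, to the triangle $x,y\ge0$, $s\le\ell$. At almost every time, a pair either has $\dot s=0$, or has $s<\ell$ and moves as it would in the square. Let $p(t)$ be the probability that the pair is moving. Then $\dot r\le p\,(\kappa\ell+g)_+$, and so

$$\kappa\ell+g\ \ge\ (\kappa\ell+\Gamma)\exp\left(-2\Psi\int_0^tp\,dt'\right)>0.\tag{11}$$

In particular, (9) holds for this solution too.

When $g\ge\mu\ell/2$, every pair has $\dot s\ge0$, so $g$ cannot increase. Hence there is a $t_1\in[0,\infty]$ such that $g$ is nonincreasing before $t_1$, and $g\le\mu\ell/2$ afterward.

Let $\hat s$ solve the unconstrained equation $\dot{\hat s}=-\mu\hat s+2g$, with $\hat s(0)=s(0)$. Its supremum over initial points is at most $\mathbb E\hat s+a$. While this supremum is below $\ell$, all pairs have $s\ge\hat s$, so the supremum is at most $2r+a<\ell$. By continuity, $\hat s<\ell$ always.

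A pair follows $s=\hat s$ until $y$ first reaches zero, at which time $g\le kx$. If this happens before $t_1$, then $y$ stays at zero until $t_1$, because $x$ does not decrease and $g$ does not increase. Before $t_1$, the side $s=\ell$ is thus reached only at the corner.

After $t_1$, we have $-\mu\ell+2g\le0$, so this side exerts no force away from the corner. Whenever a pair is at the corner, its two drifts are $\kappa\ell+g>0$ and $g-k\ell\le0$, so it is at rest in either domain. The solution in the triangle therefore also solves the equation in the square, and uniqueness proves the claim.

*Step 2: concavity and expansion.*

Call a pair *saturated* once it reaches $(\ell,0)$, *erased* once it reaches $(0,0)$, and *undecided* otherwise. By (10), an erased pair equals $(\xi,\xi)$ from then on. Every other pair has $d>0$, since $\dot d=(2k-\mu)d$ when $y>0$, and $d=x$ when $y=0$.

Regard $g$ as a given function of time. Drop the bounds $x\ge0$ and $y\le\ell$, which are inactive before erasure. In the variables $x$ and $\tilde y=-y$, an Euler step of length $h$ is

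$$x\mapsto\min\{\ell,\ x+h(\kappa x+k\tilde y+g)\},\qquad \tilde y\mapsto\min\{0,\ \tilde y+h(\kappa\tilde y+kx-g)\}.$$

Both components are nondecreasing and concave. These properties survive composition and the limit $h\to0$. It follows that the initial points not erased by time $t$ form a convex set, on which $d(t)$ is concave.

The planar Brunn–Minkowski inequality states that the square root of area is concave under Minkowski combinations of nonempty convex sets [16]. Applied to the superlevel sets of $d(t)$, it shows that once some pair is saturated,

$$\omega(v):=\mathbb P(d(t)>v)^{1/2}\quad\text{is concave on }[0,\ell).\tag{12}$$

Next, take two undecided pairs with the same $y(0)$. By monotonicity, the one with larger $x$ has no larger $y$. The difference of their $x$ coordinates thus grows at least as fast as $e^{\kappa t}$. It cannot exceed $\ell$, so the probability of being undecided is at most $Ce^{-\kappa t}$. If $q$ is the probability of eventual saturation, then

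$$r(t)=q\ell/2+(1-q)\xi(t)+o(1).\tag{13}$$

By (9), $q<1$, so erasures do occur.

*Step 3: $q\ell>2r_0$, where $r_0=\rho+\Gamma/(2\Psi)$ is the zero of $g$.*

When a pair first reaches $(0,0)$, we have $\xi=0$ by (10). Also $g\le0$, since otherwise $x$ would be increasing just beforehand. At every such erasure time, all erased pairs therefore have $s=0$, and $\mathbb Es\ge2r_0$.

Suppose first that the erasure times are bounded. By continuity, these two facts also hold at their supremum. The pairs not erased by then have total probability $q$, and satisfy $s\le\ell$. Since $s$ is continuous in the initial point and takes both zero and positive values, we have $0<s<\ell$ with positive probability. Thus $2r_0\le\mathbb Es<q\ell$.

Suppose now that the erasure times are unbounded. Then (13) gives $q\ell\ge2r_0$. Assume equality. By (13), $\limsup g\le0$, and so $\xi\to0$ because $\mu>0$. Consequently $g\to0$, and $y\to0$ uniformly by (10).

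Fix a late erasure time. At that time $s\le d+\ell/12$ for all pairs. Every pair with $d>\ell/6$ will saturate, so $\mathbb P(d>\ell/6)\le q$. Put

$$q_0=\mathbb P(0<d\le\ell/6),\qquad q_1=\mathbb P(\ell/6<d\le\ell/2).$$

Continuity in the initial point gives $q_1>0$. By (12),

$$\omega(0)-\omega(\ell/6)\le\tfrac12\big(\omega(\ell/6)-\omega(\ell/2)\big),\qquad \omega(0)\le2\omega(\ell/2).$$

It follows that

$$q_0=\omega(0)^2-\omega(\ell/6)^2\le2\omega(\ell/2)\big(\omega(\ell/6)-\omega(\ell/2)\big)\le q_1.$$

Therefore

$$2r_0\le\mathbb Es\le\ell\,\mathbb P(d>\ell/6)+\tfrac{\ell}{4}q_0-\tfrac{5\ell}{12}q_1<q\ell,$$

which contradicts the assumed equality.

*Step 4: strictness.*

By Step 3 and (13), $g$ is eventually below a negative constant. Hence $\xi$ reaches zero and stays there. From then on only undecided pairs move, so $p$ is integrable. Equations (11) and (13) now give $r\to r_*=q\ell/2>\rho$ and

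$$-\kappa\ell<g_*<0 .$$

Both coordinates are pinned at $(0,0)$ and at $(\ell,0)$. This completes the proof of Lemma 3. ∎

### Confinement for all time: proof of Theorem 1

We will fix a small $\delta>0$, and then take $\zeta$ much smaller than $\delta^2$. The constants in the deterministic estimates below depend on neither, and not on $T$.

Let $x^\circ$ consist of the limits of the pairs of $\bar x$, given by Lemma 3. Choose $T$ so that a pair of $\bar x(T)$ is farther than $\zeta$ from its limit with probability less than $\zeta$. Call such pairs *wild*, and the others *tame*.

By Lemma 2, the first part of its proof, and Hoeffding's inequality, there is an $e_0\le\zeta$ for which the following hold with probability at least $1-e^{-cN}$:

- $\|W(t)\|\le2\zeta$ for $t\le T$;
- $x^\circ$ is $\zeta$-uniform with mean $r_*$;
- each neuron belongs to at most $2\zeta N$ wild pairs;
- $z=x-x^\circ$ satisfies $|z_{ij}(T)|\le2\zeta$ on tame pairs.

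The rest of the argument is deterministic, and places no restriction on how the wild pairs move.

Let $T'$ be the first time after $T$ at which a tame coordinate has $|z_{ij}|=\delta$. On $[T,T')$ we have $|z|_*\le2\delta$. By (5), the drift of each tame coordinate differs from its value at the rest point by at most $C\delta$.

For small $\delta$, this has three consequences. All totals $r_i,r'_j$ exceed $\rho$. Free tame coordinates do not touch a bound. Pinned tame coordinates can move only toward their bound, so they stay within $2\zeta$ of it.

Let $v$ equal $z$ on the free tame coordinates and zero elsewhere, and let $\bar v_i$ and $\bar v'_j$ be its row and column means. Then $|z-v|_*\le C\sqrt\zeta$. On the free tame coordinates,

$$\dot v_{ij}=\kappa v_{ij}-kv_{ji}-(\Psi+k)\bar v_i-\Psi\bar v'_j+k\bar v_j+H_{ij}+O(\sqrt\zeta).$$

The first two terms are strictly dissipative on each pair, by the definition of a strict rest point. Also, since $\Psi\ge2|k|$,

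$$D_i:=(\Psi+k)\bar v_i^2+\Psi\bar v_i'^2-k\bar v_i\bar v'_i\ge0 .$$

We multiply the equation by $v_{ij}$ and average it in three ways.

*Over the network.* The terms with row and column means contribute $-N^{-1}\sum_iD_i\le0$. The first bound in (5) gives

$$\tfrac{d}{dt}|v|_2\le-c|v|_2+C|v|_2^2+C\sqrt\zeta .$$

Since $|v|_2\le\delta$, the quadratic term is absorbed for small $\delta$. Thus $|v|_2\le C\sqrt\zeta$, and the second bound in (5) gives $|H|_*\le C\sqrt\zeta$.

*Over one neuron.* Let $n_i^2=N^{-1}\sum_j(v_{ij}^2+v_{ji}^2)$. The means indexed by $i$ contribute $-D_i\le0$. By Cauchy–Schwarz, those indexed by the other neurons contribute at most $Cn_i|v|_2$. Hence

$$\dot n_i\le-cn_i+C\big(|v|_2+|H|_*+\sqrt\zeta\big).$$

Thus $|v|_*\le C\sqrt\zeta$, and the third bound in (5) gives $|H|_\infty\le C\sqrt\zeta$.

*Over one pair.* Every term except the first two is now $O(\sqrt\zeta)$. Hence $|v_{ij}|\le C\sqrt\zeta$.

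For small $\zeta$, all tame coordinates therefore satisfy $|z_{ij}|\le\delta/2$ on $[T,T')$, which forces $T'=\infty$. For all $t\ge T$ we obtain $|z|_2\le C\sqrt\zeta$ and $\|W\|\le\zeta+C\sqrt\zeta$. Both are below $\varepsilon$ when $\zeta$ is small. ∎

### The waiting time with noise: proof of Theorem 2

Here $K$ denotes constants that are independent of $N,\Gamma,\Psi$ and $\varepsilon$, whereas $C$ and $c$ may depend on the last three. We write ${\rm KL}(Q|\pi)$ for relative entropy, and $\mathcal I(Q|\pi)=\mathbb E_Q|\nabla\log(dQ/d\pi)|^2$.

We use the following known facts.

- A log-concave probability measure $\pi$ on a convex set of diameter $D$ satisfies the logarithmic Sobolev inequality ${\rm KL}(Q|\pi)\le C_0D^2\,\mathcal I(Q|\pi)$, with $C_0$ universal [17].
- Multiplying the density by $e^V$ and normalizing multiplies this constant by at most $e^{\sup V-\inf V}$. The inequality passes to product measures with the same constant. It implies Gaussian concentration of Lipschitz functions, with a dimension-free constant [18].
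- Relative entropy with respect to a product measure is at most the sum of the expected conditional relative entropies of each factor given all the others [18].

**A reference measure.** Let $\nu_g$ be the law on $[0,\ell]^2$ with density proportional to

$$\exp\left\{\left[\tfrac\kappa2(x^2+y^2)+\lambda xy+g(x+y)\right]/\theta\right\}.$$

Its mean entry $m(g)$ increases continuously from $0$ to $\ell$. Since the function $g(r)$ is bounded on $[0,\ell]$, there is a solution of $g_*=g(m(g_*))$. Put $r_*=m(g_*)$ and $u=\Psi(r_*-\rho)_+$.

If $r_*\ge2\rho$, then $u\ge\Psi\rho$. Otherwise, $2u\ge\Gamma-m^{-1}(2\rho)-|k+\lambda|\ell$. We can therefore make $u$ as large as we wish by the choice of $\Gamma_0$.

Define the convex functions

$$\varphi(r)=\int_{r_*}^r\big[\Psi(w-\rho)_+-u\big]\,dw,\qquad \Phi(x)=N\sum_i\big[\varphi(r_i)+\varphi(r'_i)\big].$$

We have $|\varphi'(r)|\ge\min\{\Psi|r-r_*|,u\}$ and $u\le\Psi\ell$. Hence, on $[0,\ell]$,

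$$\frac{u}{2\ell}(r-r_*)^2\le\varphi(r)\le\frac\Psi2(r-r_*)^2 .$$

Let $\nu$ be the product of $\nu_{g_*}$ over all reciprocal pairs, and let $\pi=Z^{-1}e^{-\Phi/\theta}\nu$. Jensen's inequality gives $0\le-\log Z\le\mathbb E_\nu\Phi/\theta\le CN$. Direct differentiation gives

$$G=\theta\nabla\log\pi+R,\qquad R_{ij}=-k(r_i-r_*)-\lambda(r_j-r_*)+H_{ij}.$$

For a law $Q$ on configurations, define

$$\mathcal F(Q)={\rm KL}(Q|\nu)+\mathbb E_Q\Phi/\theta={\rm KL}(Q|\pi)-\log Z .$$

**Dissipation.** We claim that

$$\mathcal F(Q)\le K\,\mathcal I(Q|\pi)+CN.\tag{14}$$

Let $Q_{ij}$ and $\pi_{ij}$ be the conditional laws of one pair given all the others. The law $\pi_{ij}$ is log-concave apart from the quadratic exponent, whose oscillation is at most $K$. Its logarithmic Sobolev constant is therefore at most $K$. Summing over pairs and applying Jensen's inequality,

$$K\,\mathcal I(Q|\pi)\ge\sum_{i<j}\mathbb E_Q\,{\rm KL}(Q_{ij}|\pi_{ij})\ge\sum_{i<j}\mathbb E_Q\,{\rm KL}(Q_{ij}|\nu_{g_*})+\frac1\theta\sum_{i<j}\mathbb E\big[\Phi(x)-\Phi(x^{ij})\big].$$

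Here $x^{ij}$ is obtained from $x\sim Q$ by resampling that pair from $\nu_{g_*}$. The first sum on the right is at least ${\rm KL}(Q|\nu)$.

The second derivatives of $\Phi$ within a pair are at most $2\Psi/N$. Let $x^*$ have all off-diagonal entries equal to $r_*$. By Taylor expansion and convexity, the second sum is at least

$$\mathbb E_Q\big[\nabla\Phi(x)\cdot(x-x^*)\big]-CN\ \ge\ \mathbb E_Q\Phi-\Phi(x^*)-CN .$$

Since $\Phi(x^*)\le C$, this proves (14).

**The remaining force.** Write $|R|^2=\sum_{i\neq j}R_{ij}^2$. We claim that

$$\mathbb E_Q|R|^2\le K(u^{-1}+\varepsilon^2)\,\mathcal F(Q)+CN^{3/2}.\tag{15}$$

The first two terms of $R$ contribute at most $KN\sum_i(r_i-r_*)^2\le K\Phi/u$.

For the last term, let $n_0=\lceil\sqrt N\rceil$ and $Y^2=\sum_{n\le n_0}\sigma_n^2$. Since $\sum_n\sigma_n^2\le\ell^2$, Lemma 1 and the cutoff give

$$\sum_{i,j}H_{ij}^2\le KN^2\left(\varepsilon^2Y^2+\ell^4/n_0\right).$$

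The function $Y$ is $N^{-1}$-Lipschitz in the Euclidean norm of $x$. By (7), $\mathbb E_\nu Y\le\sqrt{n_0}\,\mathbb E_\nu\|W\|\le KN^{-1/4}$. Gaussian concentration under $\nu$ then gives $\log\mathbb E_\nu e^{N^2Y^2/K}\le CN^{3/2}$. The entropy inequality $\mathbb E_QV\le{\rm KL}(Q|\nu)+\log\mathbb E_\nu e^V$ yields

$$N^2\,\mathbb E_QY^2\le K\,{\rm KL}(Q|\nu)+CN^{3/2},$$

and (15) follows.

**The lower bound.** Since $\tau_\varepsilon$ is nondecreasing in $\varepsilon$, we may assume that $\varepsilon$ is small. Let $f$ be the density of $x(t)$ relative to $\pi$. The energy identity for the forward equation with reflecting boundary gives

$$\frac{d}{dt}\int f^2d\pi=-2\theta\int|\nabla f|^2d\pi+2\int fR\cdot\nabla f\,d\pi\le-\theta\int|\nabla f|^2d\pi+\frac1\theta\int|R|^2f^2d\pi .$$

Set $\Lambda=\log\int f^2d\pi$ and $Q=e^{-\Lambda}f^2\pi$. For $u$ large and $\varepsilon$ small, (14) and (15) give

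$$\dot\Lambda\le-\frac\theta4\,\mathcal I(Q|\pi)+\frac1\theta\,\mathbb E_Q|R|^2\le-c\,\mathcal F(Q)+CN^{3/2}.$$

This requirement on $u$ fixes $\Gamma_0$.

By Jensen's inequality, $\mathbb E_Q\log f\ge-\log\mathbb E_Q(1/f)=\Lambda$. Hence

$$\mathcal F(Q)\ge{\rm KL}(Q|\pi)=2\,\mathbb E_Q\log f-\Lambda\ge\Lambda .$$

The initial density is at most $e^{CN^2}$, so

$$\Lambda(t)\le CN^2e^{-ct}+CN^{3/2}.$$

By (7) and the bound on $Z$, we have $\pi(\|W\|>\varepsilon/2)\le e^{-c_1N^2}$ for some $c_1>0$. By Cauchy–Schwarz, there is a $T$, independent of $N$, such that for all $t\ge T$,

$$\mathbb P\big(\|W(t)\|>\varepsilon/2\big)\le e^{(\Lambda(t)-c_1N^2)/2}\le e^{-c_1N^2/4}.$$

Take a time grid starting at $T$, with a fixed spacing $h$ small enough that $C\sqrt h<\varepsilon/2$ in (8). A union bound over the grid excludes $\|W\|\ge\varepsilon$ on $[T,e^{cN^2}]$, for small $c$, except with probability $e^{-cN^2}$. Lemma 2 covers $[0,T]$.

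**The upper bound.** Fix a configuration with $\|W\|\ge\rho/2$, for example two saturated assemblies of nearly equal size. Let $S$ be the set of configurations within $\rho/4$ of it in every entry. Then $\|W\|\ge\varepsilon$ on $S$.

From any starting point, independent reflected Brownian motions without drift lie in $S$ after one unit of time with probability at least $e^{-CN^2}$. The drift in (3) is bounded in every coordinate. Girsanov's theorem and Cauchy–Schwarz therefore give the same bound for (3), with a larger $C$. By the Markov property,

$$\mathbb P(\tau_\varepsilon>n)\le\big(1-e^{-CN^2}\big)^n .$$

Taking $n=\lfloor e^{2CN^2}\rfloor$ completes the proof. ∎
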